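# A sharp sample size threshold for profiled variable selection in a spatial auto-regressive model with lagged covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The profiled variable selection (PVS) procedure of Xu and Liu ranks the covariates of a spatial auto-regressive model by their partial profile scores. Its existing theory allows $p_0=o(n^{1/6})$ relevant covariates. In this paper, we determine how far this strategy can go on a standard example. The candidates are independent Gaussian covariates and their spatial lags, and the truth is a spatial error model with positive autocorrelation. We assume that $p$ is superpolynomial in $n$, that $p_0\log p=o(n)$, that the signal-to-noise ratio diverges, and that the weights and the scale of the lags are regular. For effects of a common size $a\gtrsim\sigma$, there is a sharp threshold $n_*=C_*(a/\sigma)^2p_0^2\log p$ with an explicit $C_*$. Above it, the first $p_0$ steps of PVS select the true model. Below it, no search driven by the partial profile scores of models of size $O(p_0)$ finds more than half of the relevant covariates, even with $p^\eta$ fits for a small fixed $\eta>0$. Thus PVS is optimal in this class, and stronger effects require larger samples. Far below the threshold, and for $p_0\ge6$, forward regression is inconsistent and local samplers based on the extended BIC mix slowly. The barrier comes from profiling: a marginal ranking with the spatial parameter frozen at any nonzero value succeeds on both sides of the threshold.

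**Keywords:** spatial auto-regressive model; variable selection; partial profile score; lower bound; spatial Durbin model

**Mathematics Subject Classification:** 62H11, 62J07

## 1. Introduction

The spatial auto-regressive (SAR) model lets the response of each unit depend on the responses of its neighbors. It is written as

$$y=\rho Wy+X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I_n),\tag{1.1}$$

where $W$ is a known weight matrix with zero diagonal and unit row sums, $X\in\mathbb R^{n\times p}$, and $|\rho|<1$. Variable selection asks for the support $s_0$ of $\beta$, whose size is denoted by $p_0$.

Penalized methods for (1.1) were studied in [1, 2] with fewer covariates than observations. For $p\gg n$, Xu and Liu [3] proposed the PVS procedure. It fits the current model by maximum likelihood, adds the covariate with the largest absolute partial profile score, and stops by the extended BIC (EBIC, [4]). They state selection consistency under conditions that include $p_0=o(n^{1/6})$.

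The linear model suggests that there is much room for improvement. There PVS reduces to orthogonal matching pursuit, which succeeds on Gaussian designs with strong signals from about $2p_0\log p$ observations [5, 6]. Local samplers also mix in polynomial time under eigenvalue, sparsity and signal conditions [7]. Known failures of forward methods include sparsity proportional to $n$ [8] and ill-conditioned designs [9]. One might therefore expect one extra parameter $\rho$ to be harmless when the columns are nearly orthogonal and $p_0\log p=o(n)$.

We show that this expectation is false. Our example is the spatial error model, written in the form (1.1) by offering spatial lags as candidates. This is the common factor restriction of Burridge [10]. It is known that the mean of $y$ does not identify $\rho$ in such a case [11, 12], and Hayes and Levin [13] study how related collinearities limit estimation. In our setting the selection problem is statistically easy, and the question is what a search based on fitted submodels can achieve.

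Under the assumptions of Section 3, the contributions are threefold.

(1) We prove a lower bound for a class of score-driven searches that allows deletions, restarts and a number of fits superpolynomial in $n$.

(2) For effects of equal size, we show that PVS attains this bound, including the constant. If the effects are also of order $\sigma$, the attainable sparsity on this example is of order $\sqrt{n/\log p}$ and no larger.

(3) Far below the threshold, and for $p_0\ge 6$, we show that forward regression selection (FRS, [14]) and local samplers fail as well, although a simple unprofiled ranking succeeds.

Section 2 defines the searches and the example. Section 3 states the results, Section 4 evaluates the threshold, and Section 5 concludes. The proofs are in Appendix A.

## 2. Score-driven searches for the SAR model

Write $\|\cdot\|$ for the Euclidean and spectral norms, and put $A(\rho)=I_n-\rho W$. For a model $s$, let $P_s$ project onto the columns $x_j$, $j\in s$, and put $Q_s=I_n-P_s$, $y_s=Q_sy$ and $w_s=Q_sWy$. All ties are broken by a fixed rule.

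### 2.1. The class of searches

Up to a constant, the maximized log-likelihood of $s$ is

$$\hat\ell(s)=-n\min_{|\rho|\le1}\{\log\|y_s-\rho w_s\|+\phi(\rho)\},\qquad \phi(\rho)=-n^{-1}\log|A(\rho)|.\tag{2.1}$$

Let $\hat\rho_s$ be the minimizer, $r_s=y_s-\hat\rho_sw_s$ the residual, and $\bar r_s=r_s/\|r_s\|$. The partial profile score of [3] is $\psi(j\mid s)=nx_j^\top r_s/\|r_s\|^2$. Ranking by $|\psi|$ is the same as ranking by

$$z(j\mid s)=|x_j^\top\bar r_s|.$$

PVS starts from $s=\emptyset$ and adds the top-ranked covariate for as long as doing so lowers

$$\mathrm{EBIC}_\gamma(s)=-2\hat\ell(s)+|s|\log n+2\gamma\log\binom p{|s|}.$$

FRS instead adds the covariate that maximizes $\hat\ell(s\cup\{j\})$.

A *score-driven search* with $T$ rounds is any procedure of the following form.

(1) Start with an empty pool of covariates.

(2) In round $t$, choose a subset $s_t$ of the pool. The choice may be any measurable function of an independent random seed, the indices pooled so far, and the Gram matrix of $y$, $Wy$ and the pooled columns.

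(3) Among the covariates outside the pool, move the one with the largest $|\psi(j\mid s_t)|$ into the pool.

(4) After $T$ rounds, output any subset of the pool.

The Gram matrix in step (2) determines all estimates, likelihoods and scores within the pool. The class therefore contains PVS with any stopping rule, as well as versions with backward deletion, exchanges, beam search, restarts or an exhaustive search of the pool. Repeating a model admits several covariates from one fit. The class does not contain FRS, or rules that admit a covariate because of its label.

### 2.2. A design with lagged covariates

Let $Z\in\mathbb R^{n\times q}$ have independent $N(0,1)$ entries and be independent of $\varepsilon$. Let $b\in\mathbb R^q$ have support $S$ of size $k$, fix $\rho_0\in(0,1)$, and let

$$y=\mu+u,\qquad \mu=Zb,\qquad u=A(\rho_0)^{-1}\varepsilon.\tag{2.2}$$

The candidates are the *plain* covariates $x_j=Z_j$ and the *lags* $x_{j'}=cWZ_j$, $j\in D$. Here $S\subset D\subset\{1,\dots,q\}$ and $c$ is a scale factor, so that $p=q+|D|$. Multiplying (2.2) by $A(\rho_0)$ gives (1.1), with coefficient $b_j$ on $x_j$ and $-\rho_0b_j/c$ on $x_{j'}$. Thus $s_0=S\cup S'$, where $S'=\{j':j\in S\}$, and $p_0=2k$. Taking $c=1$ and all lags gives the usual spatial Durbin design $(Z,WZ)$.

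The difficulty is visible in the likelihood equation for $\rho$, which reads

$$\sum_{j\in S}b_j\langle WZ_j,r_s\rangle=\|r_s\|^2\phi'(\hat\rho_s)-\langle Wu,r_s\rangle.$$

When $S\subset s$ and $|\hat\rho_s|\le1/2$, the right side has a bound that does not involve $b$. The relevant lags must share this fixed amount, so their scores should shrink as $b$ grows. Lemmas 3 and 4 make this precise along adaptive searches.

## 3. The threshold for selection consistency

Put $\Omega=A(\rho_0)^{-1}A(\rho_0)^{-\top}$ and

$$\tau^2=\frac{\|W\|_F^2}n,\quad v_0=\frac{\operatorname{tr}\Omega}n,\quad v_1=\frac{\operatorname{tr}(W\Omega)}n,\quad \nu=\max_{|\rho|\le1}\frac{\|W^\top A(\rho)A(\rho_0)^{-1}\|_F^2}{\|A(\rho)A(\rho_0)^{-1}\|_F^2}.$$

The critical signal level is

$$L_n=c\,\sigma v_1\sqrt{\frac n{2v_0\log p}}.$$

For a fixed $K>1$, we assume the following.

(A1) $W$ is the row standardization of a symmetric nonnegative matrix with zero diagonal. Moreover, $\|W\|\le K$, $\|A(\rho_0)^{-1}\|\le K$ and $\tau\ge1/K$.

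(A2) $\log n=o(\log p)$ and $p_0\log p=o(n)$.

(A3) With $a=\min_{j\in S}|b_j|$, we have $a\ge\sigma/K$, $\|b\|_\infty\le Ka$ and $\|b\|/\sigma\to\infty$.

(A4) $1\le c\le1/\tau$ and $c^2\nu\log|D|\le(1-1/K)\log p$.

Below, $M\ge1$ and $\zeta\in(0,1)$ are arbitrary fixed numbers, and "w.h.p." means with probability tending to one.

**Theorem 1.** *Assume (A1)–(A4) and $\|b\|^2/\|b\|_\infty\ge(1+\zeta)L_n$. There is $\eta=\eta(\zeta,K)>0$ such that the following hold.*

*(i) For every score-driven search with at most $p^\eta$ rounds and with $|s_t|\le Mp_0$, w.h.p. no lag enters the pool.*

*(ii) If PVS is run without a stopping rule, then w.h.p. it selects no lag in its first $Mn/\log p$ steps.*

*In both cases, w.h.p. at most half of $s_0$ is found.*

**Theorem 2.** *Assume (A1)–(A4) and $\|b\|_1\le(1-\zeta)L_n$. Then w.h.p. the first $p_0$ steps of PVS select exactly $s_0$, and $\mathrm{EBIC}_\gamma$ with $0\le\gamma\le1$ does not stop it earlier. For fixed $\gamma\in(1,(1-\zeta)^{-2})$, the output of PVS equals $s_0$ w.h.p.*

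The quantities $\|b\|_1$ and $\|b\|^2/\|b\|_\infty$ differ by a factor of at most $K$. If $|b_j|=a$ on $S$, they coincide, and the two theorems give a sharp transition at

$$n_*=C_*\frac{a^2}{\sigma^2}\,p_0^2\log p,\qquad C_*=\frac{v_0}{2c^2v_1^2}.\tag{3.1}$$

Theorem 1 also applies with $p_0=2$, provided that the single effect exceeds $(1+\zeta)L_n$.

The next result concerns two kinds of method outside the class.

**Theorem 3.** *Assume (A1)–(A4), $k\ge3$ and $\|b\|_1/L_n\to\infty$. Then the following hold w.h.p.*

*(i) The path of FRS does not pass through $s_0$.*

*(ii) Fix $\gamma>0$ and let $\pi(s)\propto\exp\{-\mathrm{EBIC}_\gamma(s)/2\}$ on $\{|s|\le Mp_0\}$. Every Markov chain that leaves $\pi$ invariant and adds at most $k/3$ covariates per move has mixing time larger than $p^{\gamma k/4}$.*

Here the mixing time is the first time at which the total variation distance to $\pi$ is at most $1/4$ from every starting model. None of these failures reflects a lack of information.

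**Proposition 1.** *Assume (A1)–(A4) and fix any $\rho_1$ with $0<|\rho_1|<1$. Then w.h.p. the $p_0$ largest values of $|x_j^\top A(\rho_1)y|$ are those with $j\in s_0$.*

The proofs are given in Appendix A. Assumption (A1) holds for the contiguity weights of any undirected graph with bounded degrees and no isolated vertex. Since $\Omega\ge I_n+\rho_0W^\top$ entrywise, we have $v_0\ge1$ and $v_1\ge\rho_0\tau^2$, and hence $L_n\asymp\sigma\sqrt{n/\log p}$. Assumption (A2) is the ultra high-dimensional regime, and (A3) asks for strong effects of comparable size.

Assumption (A4) keeps the irrelevant lags from outranking the irrelevant plain covariates. It allows any scale between raw and standardized lags if $\log|D|=o(\log p)$. Section 4 verifies it for $(Z,WZ)$ with the two types of weights simulated in [3].

The columns of our design are nearly orthogonal by Lemma 1. Its entries are unbounded, however, so it lies outside condition (C2) of [3]. We neither use nor contradict the theorem stated there.

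## 4. Numerical values of the threshold

Suppose that $W$ is symmetric, with eigenvalues $\lambda_i$. The eigenvalues $t_i=(1-\rho\lambda_i)/(1-\rho_0\lambda_i)$ of $A(\rho)A(\rho_0)^{-1}$ lie between $(1-|\lambda_i|)/2$ and $2/(1-\rho_0)$. Jensen's inequality gives

$$1-\nu=\min_{|\rho|\le1}\frac{\sum_i(1-\lambda_i^2)t_i^2}{\sum_it_i^2}\ge\frac{(1-\rho_0)^2(1-\tau)^3}{16}.$$

Hence (A4) holds for $(Z,WZ)$ with the *Case* weights, that is, equal weights within groups of fixed size $m\ge3$, for which $\tau^2=1/(m-1)$. It also holds for the *Rook* weights on a grid with both sides growing. That matrix differs in $o(n)$ rows from the symmetric matrix of the torus, which changes $\nu$ by $o(1)$.

For the Case weights, put $d=\{1+\rho_0/(m-1)\}^{-2}$. Then

$$v_0=\frac{(1-\rho_0)^{-2}+(m-1)d}m,\qquad v_1=\frac{(1-\rho_0)^{-2}-d}m.$$

Table 1 evaluates these formulas. The entries are asymptotic constants, not simulation results.

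**Table 1.** The constant $C_*$ in (3.1) for the Case weights with $m=20$ and $c=1$.

| $\rho_0$ | $v_0$ | $v_1$ | $C_*$ |
|---|---|---|---|
| 0.2 | 1.008 | 0.0292 | 593 |
| 0.5 | 1.102 | 0.1525 | 23.7 |
| 0.8 | 2.125 | 1.2040 | 0.733 |

## 5. Conclusions

For a Gaussian design with lagged covariates and effects of equal size, we have found the exact asymptotic sample size that score-driven selection needs. PVS already attains it, so a more elaborate search over the same scores cannot help. Proposition 1 shows that evaluating the scores away from the maximum likelihood estimate of $\rho$ does help.

The results use the common factor structure (2.2), superpolynomial $p$ and a diverging signal-to-noise ratio. We have not determined the sharp constant for FRS or for effects of unequal size.

## A. Proofs

By scaling, take $\sigma=1$. Put

$$B=\|b\|,\qquad\delta=\sqrt{k\log p/n},\qquad\delta_0=\sqrt{k\log n/n},\qquad\delta_1=\delta_0+\delta^2.$$

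Then $B\to\infty$, $\delta\to0$ and $\delta_1=o(\delta)$. The generic constant $C$ depends only on $K$, $M$ and $\rho_0$, and all $o(\cdot)$ terms are uniform over the models under consideration. A model is *plain* if it contains no lag. For plain $s$ with $|s|\le n-2$, the vectors $y$, $Wy$ and the columns of $Z_s$ are almost surely linearly independent, since $(y,Z)$ has a density.

We use two standard inequalities [15, Theorems 6.2.1 and 5.1.4].

- *Hanson–Wright inequality.* For a standard Gaussian vector $g$, $\mathrm P(|g^\top Hg-\operatorname{tr}H|>x)\le2\exp\{-\min(x^2/\|H\|_F^2,x/\|H\|)/C\}$.
- *Concentration on the sphere.* A 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ differs from its mean by more than $x$ with probability at most $2e^{-dx^2/C}$.

Comparing a greedy algorithm with a copy run on fewer columns is the device of [5, 6]. Random rotations, which we use in Lemma 4, are familiar from oracle lower bounds in optimization [16].

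### A.1. The design and the likelihood equation

Let $\alpha,\alpha'$ be fixed unit vectors and $\|H\|\le C$. The variable $Y=\alpha^\top(Z,u)^\top H(Z,u)\alpha'$ is a quadratic form in the entries of $(Z,\varepsilon)$ whose matrix has rank at most $n$ and bounded norm. Hence

$$\mathrm P(|Y-\mathrm EY|>nx)\le2e^{-nx^2/C},\qquad0<x\le1.\tag{A.1}$$

**Lemma 1.** *W.h.p., for every product $H$ of at most four factors $W$ or $W^\top$, including $H=I_n$, and every $J\subset\{1,\dots,q\}$ with $|J|\le(M+1)p_0$,*

$$\big\|(Z_J,u)^\top H(Z_J,u)-\operatorname{diag}\{\operatorname{tr}H,\dots,\operatorname{tr}H,\operatorname{tr}(H\Omega)\}\big\|\le Cn\delta.$$

*For $J=S$, the bound holds with $\delta_0$ in place of $\delta$.*

*Proof.* The diagonal matrix is the expectation. The norm of the difference is at most twice its largest bilinear value on a $1/4$-net of the unit sphere, which can be taken to have at most $9^{|J|+1}$ points. Apply (A.1) with $x=C\delta$ and a union bound over the $e^{O(k\log p)}$ choices of $J$ and net points. For $J=S$ there are $e^{O(k)}$ choices, and $x=C\delta_0$ suffices. □

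Since $\operatorname{tr}W=0$, Lemma 1 has the following consequences.

(F1) For $|s|\le Mp_0$, the Gram matrix of $(X_{s\cup s_0},u)/\sqrt n$ is within $C\delta$ of a diagonal matrix with entries $1$, $c^2\tau^2\in[K^{-2},1]$ and $v_0$.

(F2) $\|P_{s_0}u\|+\|P_{s_0}Wu\|\le C\sqrt n\,\delta_0$. For $|s|\le Mp_0$, the same holds with $P_{s\cup s_0}$ and $\delta$.

(F3) $\|u\|^2=n(v_0+o(1))$ and $u^\top Wu=n(v_1+o(1))$. Uniformly in $|\rho|\le1$, we have $\|A(\rho)u\|\ge\sqrt n/C$ and $\|W^\top A(\rho)u\|^2\le(\nu+o(1))\|A(\rho)u\|^2$.

For (F3), note that $\|A(\rho)A(\rho_0)^{-1}\|_F^2\ge n/(1+K)^2$. In particular, $\|r_s\|\ge\|Q_{s\cup s_0}A(\hat\rho_s)u\|>0$ for $|s|\le Mp_0$.

By (A1), the eigenvalues $\lambda_i$ of $W$ are real, lie in $[-1,1]$ and sum to zero. Therefore $\phi$ is convex, $\phi(0)=0$, and $\phi'(\rho)=\rho n^{-1}\sum_i\lambda_i^2/(1-\rho\lambda_i)$. In particular, $\phi\ge0$. Each of the two terms in (2.1) increases with the distance from its own minimizer, so

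$$\hat\rho_s\text{ lies between }0\text{ and }\langle y_s,w_s\rangle/\|w_s\|^2,\qquad\|r_s\|\le\|y_s\|.\tag{A.2}$$

If $|\hat\rho_s|\le1/2$, differentiating (2.1) gives

$$\langle Wy,r_s\rangle=\|r_s\|^2\phi'(\hat\rho_s),\qquad|\phi'(\hat\rho_s)|\le2|\hat\rho_s|.\tag{A.3}$$

Adding $x_j$ while holding $\rho$ at $\hat\rho_s$, and using (F1), shows that

$$2\{\hat\ell(s\cup\{j\})-\hat\ell(s)\}\ge nz(j\mid s)^2/\|x_j\|^2\ge(1-o(1))z(j\mid s)^2.\tag{A.4}$$

By (A2), each addition to a model of size at most $n$ raises the EBIC penalty by $(2\gamma+o(1))\log p$.

**Lemma 2.** *W.h.p., every $s$ with $|s|\le Mp_0$ and $s\cap S'=\emptyset$ satisfies $\|y_s\|^2\ge n(v_0-o(1))$ and*

$$\|(WZ_S)^\top y_s\|\le C\delta_1\sqrt n\|y_s\|,\qquad|\langle Wu,y_s\rangle|\le Cn+C\delta\sqrt n\|y_s\|.$$

*Proof.* Write $y_s=Z_S\alpha+X_J\alpha'+u$ with $J=s\setminus S$. By (F1), the first claim holds and $\|\alpha\|+\|\alpha'\|+1\le C\|y_s\|/\sqrt n$. The normal equations $X_J^\top y_s=0$ and (F1) give $\|\alpha'\|\le C\delta(\|\alpha\|+1)$. The columns of $X_J$ do not involve $Z_S$, so Lemma 1 yields

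$$\|(WZ_S)^\top y_s\|\le Cn\delta_0(\|\alpha\|+1)+Cn\delta\|\alpha'\|$$

and $|\langle Wu,y_s\rangle|\le Cn+Cn\delta(\|\alpha\|+\|\alpha'\|)$. The remaining claims follow. □

Let $\mathcal M$ be the family of plain models $s$ such that either $|s|\le Mp_0$, or $S\subset s$ and $|s|\le Mn/\log p$.

**Lemma 3.** *W.h.p., uniformly over $s\in\mathcal M$, we have $\hat\rho_s=o(1)$ and $|\langle Wy,\bar r_s\rangle|=o\{\sqrt n(1+B\delta)\}$.*

*Proof.* By (A.2) and (A.3), it suffices to show that $\hat\rho_s=o(1)$ and $|\hat\rho_s|\,\|y_s\|=o\{\sqrt n(1+B\delta)\}$.

First let $|s|\le Mp_0$. By (F1) and $B\to\infty$, we have $\|w_s\|\ge\|Q_sW\mu\|-\|Wu\|\ge\sqrt nB/C$ and $\|y_s\|\le C\sqrt nB$. Lemma 2 and (A.2) give

$$|\hat\rho_s|\le C(\delta_1+B^{-2}+\delta/B),$$

which implies both bounds.

Now let $S\subset s$ and $|s|\le Mn/\log p$, and put $J=s\setminus S$ and $d=n-|s|\ge n/2$. Given $(Z_S,u)$, the columns of $Q_SZ_J$ span a uniformly distributed subspace of the range of $Q_S$. Thus $\|w_s\|^2/\|w_S\|^2$ has the law of $\chi_d^2/(\chi_d^2+\chi_{|J|}^2)$, with independent chi-squared variables. The probability that it is at most $x\in(0,1)$ is bounded by

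$$\mathrm E\exp\Big\{\frac{\chi_d^2+\chi^2_{|J|}}4-\frac{\chi_d^2}{4x}\Big\}\le2^{|J|/2}(2x)^{d/2}\le2^{n/2}x^{n/4}.$$

There are at most $e^{2Mn}$ sets $J$. Taking a small fixed $x$ shows that w.h.p. $\|w_s\|\ge\|w_S\|/C\ge\sqrt nB/C$ for all of them. Also $\|y_s\|\le\|u\|\le C\sqrt n$. Hence $|\hat\rho_s|\le C/B$, which again implies both bounds. □

### A.2. Scores along an adaptive search

**Lemma 4.** *Let $T\le p$, and let $s_1,\dots,s_T$ be plain models of size at most $n/2$. Suppose that they are measurable functions of an independent seed and the Gram matrix of $(y,Wy,Z)$. Fix $\theta\in(1/4,1/2)$ and put $\Lambda=\sqrt{\log(nT)}$. Then w.h.p., for every $t$ with $s_t\in\mathcal M$,*

$$\max_{j\in S}z(j'\mid s_t)\le\Big\{(1+o(1))\frac{L_n\|b\|_\infty}{B^2}+o(1)\Big\}\sqrt{2\log p}+C_K\Lambda,\tag{A.5}$$

$$\max_{j\in D\setminus S}z(j'\mid s_t)\le\Big\{\frac{1-1/K}{2\theta}+o(1)\Big\}^{1/2}\sqrt{2\log p}+C_K\Lambda,\tag{A.6}$$

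*where $C_K$ depends only on $K$.*

*Proof.* Put $\tilde Z=Z(I_q-bb^\top/B^2)$. This matrix is independent of $(\mu,u)$ and has independent, identically distributed centered Gaussian rows, with entries of variance at most one. For $\bar r=\bar r_{s_t}$ and $g=W^\top\bar r$,

$$\langle WZ_j,\bar r\rangle=\frac{b_j}{B^2}\langle W\mu,\bar r\rangle+\langle\tilde Z_j,g\rangle.\tag{A.7}$$

*Step 1: Rotation.* Condition on $\mu$, $u$ and the seed, and let $V=\operatorname{span}(\mu,u,Wy)$. If an orthogonal matrix $O$ fixes $V$ pointwise, then $OZ=\mu b^\top/B^2+O\tilde Z$ has the same conditional law as $Z$. Replacing $Z$ by $OZ$ leaves the Gram matrix of $(y,Wy,Z)$ unchanged. It therefore preserves $s_t$ and $\hat\rho_{s_t}$, and it sends $(\bar r,\tilde Z_j)$ to $(O\bar r,O\tilde Z_j)$.

We may thus assume that an independent Haar distributed $O$ of this kind has been applied. Write $\bar r=P_V\bar r+\omega e$ with a unit vector $e\in V^\perp$. If $\bar r\in V$, let $e$ be the image under $O$ of a fixed unit vector in $V^\perp$. Put $F=V\oplus\mathbb Re$, and let $P_F$ and $Q_F$ project onto $F$ and $F^\perp$. Then:

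- The vector $e$ is uniform on the unit sphere of $V^\perp$.
- Given $\bar r$, $e$, $P_F\tilde Z_j$ and $\|\tilde Z_j\|$, the vector $Q_F\tilde Z_j$ is uniform on a sphere in $F^\perp$.

By concentration on the sphere, w.h.p., for all $t$ and all $H\in\{W,W^\top,WW^\top\}$,

$$\|P_VHe\|+|e^\top He-n^{-1}\operatorname{tr}H|\le C_K\Lambda/\sqrt n=o(1).\tag{A.8}$$

*Step 2: The first term of (A.7).* Let $e_1,e_2,e_3$ be the normalizations of $\mu,u,Wy$. For the matrices $H$ of Lemma 1,

$$e_1^\top He_1=\frac{\operatorname{tr}H}n+o(1),\qquad e_2^\top He_2=\frac{\operatorname{tr}(H\Omega)}{nv_0}+o(1),\qquad e_1^\top He_2=o(1).$$

Since $B\to\infty$, we have $\|Wy\|\sim\sqrt n\,\tau B$ and $e_3=We_1/\tau+o(1)$. The three vectors are therefore asymptotically orthonormal. For $s_t\in\mathcal M$, Lemma 3 gives $\langle e_3,\bar r\rangle=o(1)$, so

$$\bar r=\omega_1e_1+\omega_2e_2+\omega e+o(1),\qquad\omega_1^2+\omega_2^2+\omega^2=1+o(1).$$

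Together with (A.8), this gives $\langle Wu,\bar r\rangle=\|u\|\{\omega_2v_1/v_0+o(1)\}$ and

$$\|g\|^2=(\omega_1^2+\omega^2)\tau^2+\omega_2^2\frac{\operatorname{tr}(WW^\top\Omega)}{\operatorname{tr}\Omega}+o(1)\le\nu+o(1).\tag{A.9}$$

The inequality uses $\rho=\rho_0$ and $\rho=0$ in the definition of $\nu$. Since $W\mu=Wy-Wu$, a second use of Lemma 3 yields

$$c|\langle W\mu,\bar r\rangle|\le(1+o(1))L_n\sqrt{2\log p}+o(\sqrt nB\delta).\tag{A.10}$$

*Step 3: The second term of (A.7).* By Lemma 1, $\|\tilde Z_j\|^2\le(1+C\delta)n$ for all $j$. By (A.8), $|\langle e,g\rangle|=|\langle We,\bar r\rangle|\le C_K\Lambda/\sqrt n$. Put $\xi_{jt}=\langle\tilde Z_j,Q_Fg\rangle/\|Q_Fg\|$, with $0/0=0$. Splitting $\tilde Z_j$ along $e$, $V$ and $F^\perp$ gives

$$|\langle\tilde Z_j,g\rangle|\le C_K\Lambda+\|g\|\sqrt{Y_{jt}},\qquad Y_{jt}=\|P_V\tilde Z_j\|^2+\xi_{jt}^2.\tag{A.11}$$

The even moments of a coordinate of a uniform point on a sphere of radius $R$ in $\mathbb R^d$ are at most those of $N(0,R^2/d)$. We apply this to $\xi_{jt}$, with $d\ge n-4$. Also $\|P_V\tilde Z_j\|^2$ is stochastically smaller than $\chi_3^2$. Hence

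$$\mathrm E\big[e^{\theta Y_{jt}}\,\mathbf 1\{\|\tilde Z_j\|^2\le(1+C\delta)n\}\big]\le(1-2\theta)^{-2}+o(1).$$

By Markov's inequality and a union bound, w.h.p.

$$\max_{j\in J,\,t\le T}Y_{jt}\le\theta^{-1}\log(nT|J|)\qquad\text{for }J=S\text{ and }J=D.$$

For $j\in S$, the right side of (A.11) is then at most $C_K\Lambda$. Combining this with (A.7), (A.10) and $\|b\|_\infty\sqrt n\,\delta/B\le K\sqrt{\log p}$ proves (A.5). For $j\notin S$, the first term of (A.7) vanishes, and (A.9), (A.11) and assumption (A4) prove (A.6). □

The next lemma is a counting version of the inradius bound for Gaussian polytopes; compare [17].

**Lemma 5.** *Fix $\kappa\in(0,1)$. W.h.p., for every unit vector $v$, more than $p^{\kappa/2}$ columns of $Z$ satisfy $|Z_j^\top v|\ge(1-\kappa)\sqrt{2\log p}$.*

*Proof.* Take a $1/(2\sqrt n)$-net of the unit sphere with at most $(1+4\sqrt n)^n$ points. At a net point $v$, the number of $j$ with $|Z_j^\top v|\ge(1-\kappa)\sqrt{2\log p}+1$ is binomial. Since $q\ge p/2$, its mean is $p^{2\kappa-\kappa^2+o(1)}\ge p^\kappa$. It falls below half of its mean with probability at most $\exp(-p^\kappa/8)$. A union bound applies because $n\log n=p^{o(1)}$. Finally, $\max_j\|Z_j\|\le2\sqrt n$ w.h.p., so moving to the nearest net point changes each inner product by at most one. □

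Define the *oracle path* as the path of PVS when only the covariates in $s_0$ are offered. It is a function of $(Z_S,u)$ and is therefore independent of the irrelevant columns. By the Gaussian tail bound, w.h.p., for every $s$ on this path,

$$\max_{j\notin S}z(j\mid s)\le\sqrt{2\log(n^2p)},\qquad\max_{j\in D\setminus S}z(j'\mid s)\le c\|W^\top\bar r_s\|\sqrt{2\log(n^2|D|)},\tag{A.12}$$

where the first maximum is over plain covariates. Both bounds are $O(\sqrt{\log p})$. For $s\subsetneq s_0$, let $z^*(s)$ be the largest value of $z(\cdot\mid s)$ on $s_0\setminus s$.

**Lemma 6.** *W.h.p., $z^*(s)\ge\sqrt{n/k}/C$ for all $s\subset s_0$ with $S\not\subset s$. Consequently, w.h.p. PVS selects only members of $s_0$ until it has selected all of $S$.*

*Proof.* Let $\alpha$ be the vector $(b_S,-\hat\rho_sb_S/c)$ with its entries in $s$ set to zero, and put $h=Q_sX_{s_0}\alpha$. Then $r_s=h+Q_sA(\hat\rho_s)u$. We have $\|\alpha\|\ge1/K$, and $\|h\|\ge\sqrt n\|\alpha\|/C$ by (F1). Thus $\|r_s\|\le C\|h\|$, and (F2) gives

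$$\langle X_{s_0}\alpha,r_s\rangle=\|h\|^2+\langle h,A(\hat\rho_s)u\rangle\ge\|h\|^2/2.$$

Therefore $\|\alpha\|_1z^*(s)\ge\sqrt n\|\alpha\|/C$, and $\|\alpha\|_1\le\sqrt{2k}\|\alpha\|$ proves the bound. The second claim follows by induction from (A.12) and $\log p=o(n/k)$. □

### A.3. Proof of Theorem 1

Choose $\theta\in(1/4,1/2)$ and $\kappa>0$ such that

$$\max\Big\{\frac1{1+\zeta},\sqrt{\frac{1-1/K}{2\theta}}\Big\}\le1-3\kappa.$$

Then choose $0<\eta\le\kappa/2$ with $C_K\sqrt\eta\le\kappa$.

Run a copy of the search, with the same seed, in which only plain covariates are offered. Its models $s_t$ satisfy the hypotheses of Lemma 4. Hence w.h.p., in every round with $s_t\in\mathcal M$, all lags have

$$z(j'\mid s_t)<(1-\kappa)\sqrt{2\log p}.$$

The pool has at most $p^{\kappa/2}$ members. By Lemma 5, some plain covariate outside the pool outranks every lag. So if the search and its copy agree before round $t$, and $s_t\in\mathcal M$, they also agree in round $t$.

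In part (i), every $s_t$ of the copy belongs to $\mathcal M$, and induction completes the proof.

In part (ii), we have $Mn/\log p\le\min(p^\eta,n/2)$ for large $n$. As long as the two paths agree, the current model is plain. By Lemma 6, it either is contained in $s_0$ or contains $S$. It therefore belongs to $\mathcal M$, and the same induction applies. □

### A.4. Proof of Theorem 2

*The path.* We show that, at each $s\subsetneq s_0$ on the oracle path, $z^*(s)$ exceeds all irrelevant scores and

$$z^*(s)\ge(1-o(1))(1-\zeta)^{-1}\sqrt{2\log p}.\tag{A.13}$$

By Lemma 6 and (A.12), we may assume that $S\subset s$. Put

$$R=\{j\in S:j'\notin s\},\qquad B_R=\|b_R\|\ge1/K,\qquad h=Q_sWZ_Rb_R.$$

Then $y_s=Q_su$ and $w_s=h+Q_sWu$, and $\|h\|^2=(1+o(1))n\tau^2B_R^2$ by (F1).

Since $B\sqrt k\le K\|b\|_1\le KL_n$, we have $B\delta\le C$, and thus $B\delta_0\to0$. By (F2), $|\langle h,u\rangle|+|\langle h,Wu\rangle|=o(n)$. With (F3), this gives

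$$\langle y_s,w_s\rangle=n(v_1+o(1)),\qquad\|w_s\|^2=\|h\|^2+O(n).$$

In particular, $\hat\rho_s\ge0$. If $\hat\rho_s\le1/2$, then (A.3) gives $\langle y_s,w_s\rangle\le\hat\rho_s(\|w_s\|^2+2\|u\|^2)$, and hence

$$\hat\rho_s\ge\frac{n(v_1-o(1))}{\|h\|^2+Cn}.$$

For large $C$, this bound also holds when $\hat\rho_s>1/2$. Now $-\langle WZ_Rb_R,r_s\rangle=\hat\rho_s\|h\|^2+o(n)$ and $\|r_s\|\le\|u\|$, so

$$z^*(s)\ge(1-o(1))\frac{L_n}{\|b_R\|_1}\,\frac{B_R^2}{B_R^2+C}\,\sqrt{2\log p}.\tag{A.14}$$

If $B_R^2\le B$, then $\|b_R\|_1\le B/a$, whereas $L_n\ge\|b\|_1\ge B^2/(Ka)$. Thus $z^*(s)/\sqrt{\log p}\to\infty$, and both claims follow from (A.12).

If $B_R^2>B$, then (A.14) implies (A.13). Moreover, by (A.2) and (F2),

$$\|r_s-u\|\le\|P_su\|+\langle y_s,w_s\rangle/\|w_s\|=o(\sqrt n).$$

Hence $\|W^\top\bar r_s\|^2\le\nu+o(1)$ by (F3). By (A.12) and assumption (A4), all irrelevant scores are at most $(1+o(1))\sqrt{2\log p}$.

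PVS therefore follows the oracle path w.h.p. By (A.4) and (A.13), each of its first $p_0$ steps lowers the EBIC, provided that $\limsup\gamma<(1-\zeta)^{-2}$.

*The stop.* Let $\gamma>1$. By (F2), $r_{s_0}=A(\hat\rho_{s_0})u+o(\sqrt n)$. By (F3), (A.12) and assumption (A4), every irrelevant lag has $z(j'\mid s_0)^2\le2(1-1/K+o(1))\log p$. Lemma 5 with a small $\kappa$ then shows that the next candidate is a plain irrelevant covariate $Z_j$.

Let $U=\operatorname{span}(y_{s_0},w_{s_0})$. For every $\rho$, adding $Z_j$ multiplies the residual sum of squares by at least $1-\|P_UZ_j\|^2/\|Q_{s_0}Z_j\|^2$. By the $\chi^2_2$ tail bound, w.h.p. $\max_{j\notin S}\|P_UZ_j\|^2\le2\log(np)$. By (F1), $\|Q_{s_0}Z_j\|^2=(1+o(1))n$. Thus $2\hat\ell$ increases by at most $(2+o(1))\log p$, which is less than the increase in the penalty. PVS stops at $s_0$. □

### A.5. Proofs of Theorem 3 and Proposition 1

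Under the hypothesis of Theorem 3, $B\delta\to\infty$, because $B\sqrt k\ge\|b\|_1$. Let $\mathcal A$ be the family of models with $|s|\le Mp_0$ and $|s\cap S'|\le2k/3$, and put $N_s=(X_s,Wy/B)$. W.h.p., for all $s\in\mathcal A$ and all vectors $\alpha$,

$$\|N_s\alpha\|\ge\sqrt n\|\alpha\|/C.\tag{A.15}$$

To see this, let $t$ be the last entry of $\alpha$, and express $N_s\alpha-tWu/B$ in the columns of $X_{s\cup s_0}$. The coefficients on the omitted relevant lags, of which there are at least $k/3$, have norm at least $|t|/C$ by (A3). The coefficients on $s$ differ from those in $\alpha$ by a vector of norm at most $|t|$. Now apply (F1) and $\|Wu\|/B=o(\sqrt n)$.

*Proof of Theorem 3(i).* Let $s$ be plain with $|s|<p_0$, let $j\in S$, and put $s^+=s\cup\{j'\}\in\mathcal A$. Write $\Delta=\hat\rho_{s^+}-\hat\rho_s$, $\varphi=\phi'(\hat\rho_s)$ and $z=z(j'\mid s)$. Then $|\Delta|\le2$, and $\varphi=o(1)$ by Lemma 3.

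We have $r_{s^+}=r_s-N_{s^+}\alpha$, where the last entry of $\alpha$ is $B\Delta$. Expand the square, use (A.3), (A.15) and $\|r_s\|^2\le CnB^2$, and minimize over the entry of $\alpha$ at $j'$. This gives

$$\frac{\|r_{s^+}\|^2}{\|r_s\|^2}\ge1-2\Delta\varphi+\frac{\Delta^2}C-\frac{Cz^2}n\ge e^{-2\Delta\varphi}\Big(1-\frac{2Cz^2}n\Big).$$

By convexity, $\phi(\hat\rho_{s^+})-\phi(\hat\rho_s)\ge\Delta\varphi$. Hence $\hat\ell(s^+)-\hat\ell(s)\le Cz^2$ whenever $z^2=o(n)$.

Now run $p_0$ steps of a copy of FRS in which only plain covariates are offered. Lemma 4 applies with $T=p_0$, and $L_n\|b\|_\infty/B^2\le KL_n/\|b\|_1\to0$. By (A.5), at each model of the copy, a relevant lag would raise $2\hat\ell$ by only $o(\log p)$. By Lemma 5 with $\kappa=1/4$ and (A.4), some plain covariate raises it by at least $\log p$. So FRS either follows the copy for $p_0$ steps or leaves it by selecting an irrelevant lag. In neither case does its path contain $s_0$. □

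*Proof of Theorem 3(ii).* For $s\in\mathcal A$, put $s^-=s\setminus S'$. By Lemma 2,

$$\|N_s^\top y_{s^-}\|\le C(\delta_1+1/B)\sqrt n\|y_{s^-}\|=o(\delta)\sqrt n\|y_{s^-}\|.$$

Since $r_s-y_{s^-}$ lies in the column space of $N_s$, (A.15) gives $\|r_s\|^2\ge(1-o(\delta^2))\|y_{s^-}\|^2$. Using $\phi\ge0$, and then $\rho=0$ in (2.1), we obtain

$$\hat\ell(s)\le-n\log\|y_{s^-}\|+o(k\log p)\le\hat\ell(s^-)+o(k\log p).\tag{A.16}$$

We first show that $\pi(\mathcal A)\to0$. Taking $\rho=\rho_0$ in (2.1) gives $\hat\ell(s_0)\ge-n\log\|\varepsilon\|-\frac12\log|\Omega|$, and $\|\varepsilon\|^2=(1+o(1))n$ w.h.p. By (A.16) and Lemma 2,

$$\hat\ell(s_0)-\hat\ell(s)\ge\frac n2\Big(\log v_0-\frac1n\log|\Omega|\Big)-o(n),\qquad s\in\mathcal A.$$

The eigenvalues of $\Omega$ lie in $(0,K^2]$ and have mean $v_0$. Since $\operatorname{tr}W=0$, the Cauchy–Schwarz inequality bounds their variance $\|\Omega-v_0I_n\|_F^2/n$ below by $v_1^2/\tau^2$. Strong concavity of the logarithm on $(0,K^2]$ shows that the bracket is at least $v_1^2/(2K^4\tau^2)\ge1/C$. The EBIC penalties and $\log|\mathcal A|$ are $O(k\log p)=o(n)$, so $\pi(\mathcal A)\to0$.

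We finish with the standard bottleneck argument [18, Chapter 7]. Let $\mathcal A_0$ consist of the members of $\mathcal A$ with no relevant lag, and $\mathcal A_1$ of those with at least $k/3$. The map $s\mapsto s^-$ is at most $2^k$ to one, so (A.16) gives

$$\pi(\mathcal A_1)\le p^{-\gamma k/3+o(k)}\pi(\mathcal A_0).$$

Start the chain from $\pi(\cdot\mid\mathcal A_0)$. By invariance, its law at every time is at most $\pi/\pi(\mathcal A_0)$. It therefore visits $\mathcal A_1$ within $p^{\gamma k/4}$ moves with probability at most $p^{-\gamma k/12+o(k)}\to0$. Since a move adds at most $k/3$ covariates, the chain cannot leave $\mathcal A$ without first visiting $\mathcal A_1$. Its total variation distance to $\pi$ is thus $1-o(1)$ throughout this period. By convexity, the same holds at each such time for the worst starting model. □

*Proof of Proposition 1.* The expectation of $x_j^\top A(\rho_1)y/n$ is $b_j$, and that of $x_{j'}^\top A(\rho_1)y/n$ is $-c\rho_1\tau^2b_j$. These expectations vanish outside $s_0$ and are at least $|\rho_1|a/K^2$ in absolute value on $s_0$. By (A.1) and a union bound, w.h.p. all $p$ deviations from them are at most $CB\sqrt{\log p/n}\le Ca\delta=o(a)$. □
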